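\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Normal Approximations for Poisson Needlet Coefficients:\\
A Short Proof by Disjoint Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Durastanti, Marinucci and Peccati
(2014) on the joint normal approximation of a growing number of needlet
coefficients of a spherical Poisson field. We restrict the needlets to
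disjoint caps, which makes the coefficients independent and reduces the
problem to dimension one. The proof needs no Malliavin calculus, no
multivariate Stein equation and no covariance estimate. It gives the same
bound, linear in the dimension, in the Wasserstein distance, which dominates
the smooth distance of the original statement.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main result of \cite{DMP}, a
quantitative central limit theorem for vectors of wavelet coefficients of a
Poisson measure on the sphere, whose dimension may diverge. The proof rests
on one observation: well separated wavelets are concentrated on disjoint
sets, and on disjoint sets a Poisson measure is exactly independent.

\subsection{Motivation and overview}

Needlets are the localized spherical wavelets of Narcowich, Petrushev and
Ward \cite{npw1,npw2}. In density estimation, or in the search for point
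sources of cosmic rays, the number of needlet coefficients under examination
increases with the amount of data. Gaussian approximations are therefore
useful only if their dependence on the dimension is known. Durastanti,
Marinucci and Peccati \cite[Theorem 5.5]{DMP} obtained a bound in which this
dependence is linear.

Their argument has three parts. The first is the multivariate inequality of
Peccati and Zheng \cite{PZ}, which comes from Malliavin calculus and the
Stein equation in $\mathbb{R}^d$, and which has a covariance term and a cubic
term. The second is an estimate for the integral of a product of two
needlets, which controls the covariances. The third is a covering and packing
argument for the sum of the absolute values of all the needlets, which
controls the $d^3$ integrals in the cubic term.

We know of no other proof. Later work on circular Poisson fields \cite{Dur},
nonlinear statistics \cite{BDMP}, Poisson waves \cite{BDMT} and needlets with
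shrinking bandwidth \cite{CD} also relies on multivariate Stein--Malliavin
inequalities. Fang and Koike \cite[Theorem 2.3]{FK} have a general
Wasserstein bound on the Poisson space; for needlet coefficients with a well
conditioned covariance matrix, it grows like $d^{5/4}$.

\subsection{Main contributions}

Let $F$ be a vector of $d$ standardized needlet coefficients at scale
$B^{-j}$, whose centres are at least $\delta$ apart. Let $R_t$ be the
expected number of observations, and let $Z$ be a standard Gaussian vector.
Theorem \ref{t:main} states that, for every integer $\tau\geq 1$,
\begin{equation*}
d_2(F,Z)\leq d_W(F,Z)\leq \frac{c_1\,d}{(1+B^j\delta)^{\tau}}
+\frac{c_2\,d\,B^j}{\sqrt{R_t}},
\end{equation*}
with explicit constants. The bound on the smooth distance $d_2$ is the
theorem of \cite{DMP}; the bound on the Wasserstein distance $d_W$ comes at
no extra cost.

None of the three parts described above is used here. We set each needlet to
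zero outside the cap of radius $\delta/2$ around its centre. The cost of
doing so is a single radial integral, which gives the first term. The
truncated coefficients are independent, so their one-dimensional errors add
up, which gives the second term. Apart from the basic properties of Poisson
measures, the proof quotes only the localization and normalization of a single
needlet, (\ref{e:loc}), and the textbook bounds for Stein's equation on the
real line, (\ref{e:stein}).

\begin{remark}
{\rm The tools are classical. Discarding a small part of a sum to gain
independence goes back to Bernstein's blocks \cite{Ber}. Independence on
disjoint sets is a standard device for Poissonized kernel estimators
\cite{GMZ} and, after a truncation, in geometric probability \cite{PY}. The
one-dimensional bound of Lemma \ref{l:uni} is due to Peccati, Sol\'e, Taqqu
and Utzet \cite{PSTU}; we include a direct proof. Our contribution is to
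notice that the theorem of \cite{DMP} reduces to dimension one in this way,
with no loss in any parameter.}
\end{remark}

\subsection{Plan}

Sections \ref{s:prm} and \ref{s:need} fix the setting and state the facts we
quote. Section \ref{s:one} treats a single Poisson integral. The main theorem
is proved in Section \ref{s:multi}, which ends with a remark on how to lower
the factor $d$ to $\sqrt d$.

\section{Poisson random measures and Stein's equation}
\label{s:prm}

We keep the framework of \cite{DMP}.

\begin{assumption}
\label{a:gen}
{\rm For each $t>0$, $N_t$ is a Poisson random measure on $\mathbb{S}^2$ with
intensity $\mu_t(dx)=R_tf(x)\,dx$. Here $0<R_t<\infty$, and $f$ is a
probability density such that $0<\zeta_1\leq f\leq\zeta_2<\infty$.}
\end{assumption}

For fixed $t$, we may realize the points of $N_t$ as $X_1,\dots,X_M$, where
the $X_i$ are i.i.d.\ with density $f$ and $M$ is an independent Poisson
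variable with mean $R_t$. The compensated integral of a bounded Borel
function $u$ is
\begin{equation}
\label{e:iso}
\hat N_t(u)=\sum_{i=1}^{M}u(X_i)-\int u\,d\mu_t,
\quad\text{and it satisfies}\quad
E[\hat N_t(u)^2]=\int u^2\,d\mu_t .
\end{equation}
If $u_1,\dots,u_d$ vanish outside pairwise disjoint Borel sets, then
$\hat N_t(u_1),\dots,\hat N_t(u_d)$ are independent, by the definition of a
Poisson measure.

\begin{definition}
For integrable random vectors $X,Y$ in $\mathbb{R}^d$, the
\textbf{Wasserstein distance} $d_W(X,Y)$ is the supremum of $|Eg(X)-Eg(Y)|$
over all $g\in\mathcal{C}^1(\mathbb{R}^d)$ with
$\sup_x\|\nabla g(x)\|\leq1$, where $\|\cdot\|$ is the Euclidean norm. The
\textbf{distance} $d_2(X,Y)$ is the same supremum, restricted to those $g$
that are also of class $\mathcal{C}^2$ with
$\sup_x\|\mathrm{Hess}\,g(x)\|_{op}\leq 1$.
\end{definition}

In particular, $d_2\leq d_W$. Throughout, $Z=(Z_1,\dots,Z_d)$ has i.i.d.\
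$\mathcal{N}(0,1)$ coordinates and is independent of $N_t$.

We shall use the following calculus fact \cite[Lemma 2.4]{CGS}. Let
$g\in\mathcal{C}^1(\mathbb{R})$ with $|g'|\leq1$. Then
$\phi(y)=e^{y^2/2}\int_{-\infty}^y(g(s)-Eg(Z_1))e^{-s^2/2}ds$ is bounded and
of class $\mathcal{C}^2$, and
\begin{equation}
\label{e:stein}
\phi'(y)-y\phi(y)=g(y)-Eg(Z_1),\qquad |\phi'|\leq1,\qquad|\phi''|\leq2 .
\end{equation}

\section{Needlet coefficients}
\label{s:need}

\subsection{Background on needlets}

Fix $B>1$ and a real $\mathcal{C}^\infty$ function $b$, supported in
$[B^{-1},B]$, such that $\sum_{j\geq0}b^2(sB^{-j})=1$ for $s\geq1$. Let
$\xi_{jk}$ and $\lambda_{jk}\approx B^{-2j}$ be the cubature points and
weights of level $j$, where $\approx$ means that the ratio of the two sides
lies between two positive constants. With $P_l$ the Legendre polynomials, the
needlets are
\begin{equation*}
\psi_{jk}(x)=\sqrt{\lambda_{jk}}\sum_{l}b\Big(\frac{l}{B^j}\Big)
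\frac{2l+1}{4\pi}P_l(\langle x,\xi_{jk}\rangle).
\end{equation*}
We need two of their standard properties, both also taken as given in
\cite{DMP}; see \cite{npw1,npw2} or \cite[Chapter 10 and Section 13.3]{MP}.
Write $\dist$ for the geodesic distance. There are positive constants $q_2$
and $\kappa_1,\kappa_2,\dots$, independent of $j$, $k$ and $x$, such that for
every integer $\tau\geq1$
\begin{equation}
\label{e:loc}
|\psi_{jk}(x)|\leq\frac{\kappa_\tau B^j}{(1+B^j\dist(x,\xi_{jk}))^\tau},
\qquad\|\psi_{jk}\|_{L^2(\mathbb{S}^2)}\geq q_2 .
\end{equation}
(For $B$ close to $1$, the needlets may vanish identically at finitely many
levels. Standardized coefficients are not defined at those levels, and we
exclude them.)

\subsection{The coefficients as Poisson integrals}

Put $\sigma_{jk}^2=\int\psi_{jk}^2(x)f(x)\,dx$, so that
$\sigma_{jk}^2\geq\zeta_1q_2^2$. The standardized needlet coefficients are
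\begin{equation*}
\widetilde\beta_{jk}^{(R_t)}=\hat N_t(h_{jk}),\qquad\text{where}\quad
h_{jk}=\frac{\psi_{jk}}{\sqrt{R_t}\,\sigma_{jk}} .
\end{equation*}
By the choice of $\sigma_{jk}$ and by (\ref{e:loc}),
\begin{equation}
\label{e:m}
\int h_{jk}^2\,d\mu_t=1,\qquad
|h_{jk}|\leq m:=\frac{\kappa_1}{q_2\sqrt{\zeta_1}}\,\frac{B^j}{\sqrt{R_t}} .
\end{equation}

\section{Bounds in dimension one}
\label{s:one}

The next inequality is from \cite{PSTU}. For a linear statistic, the
Malliavin integration by parts used there is a special case of Mecke's
formula \cite{Mec}, which we verify in the first display of the proof.

\begin{lemma}
\label{l:uni}
For every bounded Borel function $u$ on $\mathbb{S}^2$,
\begin{equation*}
d_W(\hat N_t(u),Z_1)\leq\Big|1-\int u^2\,d\mu_t\Big|+\int|u|^3\,d\mu_t .
\end{equation*}
\end{lemma}

\begin{proof}
Take $g$ and $\phi$ as in (\ref{e:stein}). Set
$S_n=\sum_{i\leq n}u(X_i)-\int u\,d\mu_t$ and $U=S_M=\hat N_t(u)$. Since the
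$X_i$ are i.i.d.\ and $nP(M=n)=R_tP(M=n-1)$,
\begin{align*}
E\Big[\phi(U)\sum_{i=1}^Mu(X_i)\Big]
&=\sum_{n\geq1}nP(M=n)\,E\big[u(X_n)\,\phi(S_{n-1}+u(X_n))\big]\\
&=\int u(x)\,E[\phi(U+u(x))]\,\mu_t(dx).
\end{align*}
Subtract $E[\phi(U)]\int u\,d\mu_t$ and apply Taylor's formula to get
\begin{equation*}
E[U\phi(U)]=\int u(x)\,E[\phi(U+u(x))-\phi(U)]\,\mu_t(dx)
=E[\phi'(U)]\int u^2\,d\mu_t+\eta,
\end{equation*}
where $|\eta|\leq\int|u|^3d\mu_t$ because $|\phi''|\leq2$. The claim follows,
since $Eg(U)-Eg(Z_1)=E[\phi'(U)]-E[U\phi(U)]$ and $|\phi'|\leq1$.
\end{proof}

\section{Multidimensional bounds}
\label{s:multi}

\subsection{A tail estimate}

The only geometric computation in the paper bounds the variance that one
needlet carries outside a cap.

\begin{lemma}
\label{l:tail}
For every integer $\tau\geq1$ and every $r\geq0$,
\begin{equation*}
\int_{\{\dist(x,\xi_{jk})\geq r\}}h_{jk}^2\,d\mu_t
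\leq\frac{C_\tau^2}{(1+B^jr)^{2\tau}},\qquad\text{where}\quad
C_\tau=\frac{\kappa_{\tau+1}}{q_2}\sqrt{\frac{\pi\zeta_2}{\tau\zeta_1}} .
\end{equation*}
\end{lemma}

\begin{proof}
Use (\ref{e:loc}) with exponent $\tau+1$, polar coordinates around
$\xi_{jk}$, and $\sin\vartheta\leq\vartheta$. The left-hand side is then at
most
\begin{equation*}
\frac{2\pi\zeta_2\kappa_{\tau+1}^2}{\zeta_1q_2^2}
\int_r^\infty\frac{B^{2j}\vartheta\,d\vartheta}{(1+B^j\vartheta)^{2\tau+2}}
\leq2\tau C_\tau^2\int_{B^jr}^\infty\frac{dy}{(1+y)^{2\tau+1}}
=\frac{C_\tau^2}{(1+B^jr)^{2\tau}},
\end{equation*}
where we substituted $y=B^j\vartheta$.
\end{proof}

\subsection{Growing dimension}

Choose any $t>0$, any level $j$, and any $d\geq2$ distinct cubature points
$\xi_{jk_1},\dots,\xi_{jk_d}$. Write
\begin{equation*}
F=\big(\widetilde\beta_{jk_1}^{(R_t)},\dots,\widetilde\beta_{jk_d}^{(R_t)}\big),
\qquad\delta=\min_{a\neq a'}\dist(\xi_{jk_a},\xi_{jk_{a'}}).
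\end{equation*}

\begin{theorem}
\label{t:main}
Under Assumption \ref{a:gen}, for every integer $\tau\geq1$,
\begin{equation}
\label{e:main}
d_2(F,Z)\leq d_W(F,Z)\leq\frac{c_1\,d}{(1+B^j\delta)^\tau}
+\frac{c_2\,d\,B^j}{\sqrt{R_t}} .
\end{equation}
The constants are $c_1=2^{\tau+1}C_\tau$ and
$c_2=\kappa_1/(q_2\sqrt{\zeta_1})$. For a given needlet system they depend
only on $\tau,\zeta_1,\zeta_2$.
\end{theorem}

\begin{proof}
The caps $A_a=\{x:\dist(x,\xi_{jk_a})<\delta/2\}$, $a=1,\dots,d$, are
pairwise disjoint. Put $u_a=h_{jk_a}\mathbf{1}_{A_a}$ and
$U_a=\hat N_t(u_a)$. Then $U=(U_1,\dots,U_d)$ has independent coordinates. By
Lemma \ref{l:tail} with $r=\delta/2$,
\begin{equation*}
\varepsilon_a:=\Big(\int_{\mathbb{S}^2\setminus A_a}h_{jk_a}^2\,d\mu_t\Big)^{1/2}
\leq\varepsilon:=\frac{2^\tau C_\tau}{(1+B^j\delta)^\tau} .
\end{equation*}
The isometry (\ref{e:iso}) gives $E[(F_a-U_a)^2]=\varepsilon_a^2$, and hence
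\begin{equation}
\label{e:cut}
d_W(F,U)\leq\big(E\|F-U\|^2\big)^{1/2}\leq\sqrt d\,\varepsilon .
\end{equation}

By (\ref{e:m}) we have $\varepsilon_a\leq1$,
$\int u_a^2\,d\mu_t=1-\varepsilon_a^2$ and $\int|u_a|^3d\mu_t\leq m$. So
Lemma \ref{l:uni} gives
$d_W(U_a,Z_a)\leq\varepsilon_a^2+m\leq\varepsilon+m$.

Now replace the coordinates of $U$ by those of $Z$, one at a time. At step
$a$, the other $d-1$ coordinates are independent of $(U_a,Z_a)$. Once they
are fixed, a test function with $\|\nabla g\|\leq1$ becomes a function of one
variable with derivative bounded by $1$. Step $a$ therefore changes the
expectation of $g$ by at most $d_W(U_a,Z_a)$, and
\begin{equation}
\label{e:swap}
d_W(U,Z)\leq\sum_{a=1}^dd_W(U_a,Z_a)\leq d\,(\varepsilon+m).
\end{equation}
Adding (\ref{e:cut}) and (\ref{e:swap}) yields
$d_W(F,Z)\leq d\,(2\varepsilon+m)$, which is (\ref{e:main}).
\end{proof}

\begin{remark}
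{\rm To recover \cite[Theorem 5.5]{DMP} as stated there, take $j=j(t)$ and
$d=d_t$. The constant in its second term is written as
$\sqrt{2\pi}\,c'/(8\zeta_1^{3/2}q_2^3)$, so the theorem holds with $c=c_1$
and $c'=8\kappa_1\zeta_1q_2^2/\sqrt{2\pi}$. Its spacing hypothesis
$\delta\approx d_t^{-1/2}$ was not needed above.}
\end{remark}

The rate of \cite[Corollary 5.6]{DMP} follows as in that paper, now for
$d_W$.

\begin{corollary}
\label{c:rate}
Let $j$, $d$ and the points depend on $t$, with $R_t\to\infty$. Suppose that
$B^{2j}\approx R_t^\alpha$, $d\approx R_t^\beta$ and $\delta\approx d^{-1/2}$,
where $0<\beta<\alpha<1$. Then $d_W(F,Z)=O(d\,B^j/\sqrt{R_t})$ as
$t\to\infty$.
\end{corollary}

\begin{proof}
We have $B^j\delta\approx R_t^{(\alpha-\beta)/2}$ and
$B^j/\sqrt{R_t}\approx R_t^{-(1-\alpha)/2}$. Apply (\ref{e:main}) with an
integer $\tau\geq(1-\alpha)/(\alpha-\beta)$.
\end{proof}

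\begin{remark}
{\rm The same caps give $\sqrt d$ in place of $d$, if one quotes a deeper
one-dimensional result instead of Lemma \ref{l:uni}. Nothing above depends on
this remark. Let $W_2(X,Y)$ be the infimum of $(E\|X-Y\|^2)^{1/2}$ over all
couplings, so that $d_W\leq W_2$. Fournier \cite[Corollary 5]{Fou} deduced
the following from a theorem of Rio \cite[Theorem 4.1]{Rio}. Let $Y$ be a
centred pure jump L\'evy process whose L\'evy measure has finite, nonzero
second and fourth moments $m_2$ and $m_4$. Then
$W_2(Y_1,\sqrt{m_2}\,Z_1)\leq K\sqrt{m_4/m_2}$, with $K$ universal.

Set $s_a^2=\int u_a^2\,d\mu_t=1-\varepsilon_a^2$. The variable $U_a$ has the
law of such a $Y_1$, with $m_2=s_a^2$ and
$m_4=\int u_a^4\,d\mu_t\leq m^2s_a^2$, unless $s_a=0$, in which case $U_a=0$.
In both cases $W_2(U_a,s_aZ_a)\leq Km$. Since
$1-s_a\leq\varepsilon_a^2\leq\varepsilon$, we get
$W_2(U_a,Z_a)\leq\varepsilon+Km$. Coupling the coordinates independently and
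using the second inequality in (\ref{e:cut}) gives
\begin{equation*}
W_2(F,Z)\leq\sqrt d\,(2\varepsilon+Km)
=\frac{c_1\sqrt d}{(1+B^j\delta)^\tau}+\frac{Kc_2\sqrt d\,B^j}{\sqrt{R_t}} .
\end{equation*}
In the setting of Corollary \ref{c:rate}, with $\tau$ large, this tends to
zero when $\beta<1-\alpha$, whereas the linear bound requires
$\beta<(1-\alpha)/2$.}
\end{remark}

\end{document}
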